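# MATRIX-VALUED KERNELS AND THE SHARP LOW-DEGREE THRESHOLD FOR MULTI-CLASS CLUSTERING OF WHITENED GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the clustering of $n$ points from a mixture of $k$ Gaussians in $\mathbb R^p$, with $k$ fixed and $n$ proportional to $p$. The means are at distance $O(1)$ and the covariances at squared Frobenius distance $O(\sqrt p)$. The covariances are well conditioned, average to the identity and have equal traces up to $O(1)$. For every such mixture we identify an explicit number $\kappa$ that governs a sharp transition. If $\kappa<1$ and the orientation of the mixture is unknown, no polynomial of degree $p^{1/20}$ asymptotically correlates with the partition. If $\kappa>1$, low-degree polynomials do, and so does spectral clustering with a quadratic kernel whose coefficients are matrices. This kernel can be tuned without labels. For $k\ge3$, quadratic kernels with scalar coefficients generically miss the threshold, however they are tuned.

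***Index Terms*—** Spectral clustering, matrix-valued kernels, low-degree polynomials, random matrix theory.

## I. INTRODUCTION

Random matrix theory gives a precise account of kernel spectral clustering when the number $n$ and the dimension $p$ of the data are comparable [2]–[4]. Building on it, Tiomoko Ali, Kammoun and Couillet [1] introduced a family of kernels with two parameters $\alpha,\beta$. These kernels respond both to means with $\|\mu_a-\mu_b\|^2\asymp1$ and to covariances with $\operatorname{tr}(C_a-C_b)^2\asymp\sqrt p$. They described the phase transition for two balanced classes, and left open both the tuning of $(\alpha,\beta)$ and the case of more classes.

Behind that work lies the question of whether any method does better. Comparison with an oracle does not settle it, since an oracle only needs $\operatorname{tr}(C_a-C_b)^2\asymp1$ (see [5]). We shall see that exhaustive search can work at this smaller scale too. The question is therefore in part computational.

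This article answers it for low-degree polynomial estimators, with the exact constant and for any fixed number of classes. We assume that the class covariances are well conditioned, average to the identity and have essentially equal traces. If $p/n\to c_0$ and $M,T$ are the normalized Gram matrices of the means and of the covariances, the transition occurs at
$$\|M\otimes M+T\otimes T\|=c_0 .$$
The kernels of [1] reach it when $M$ and $T$ commute, as they do for two classes. They miss it whenever $M$ and $T$ have no common eigenvector. Replacing $\alpha$ and $\beta$ by small matrices removes the loss.

Our lower bound starts from the cumulant inequality of Schramm and Wein [6]. Sharp low-degree results are known for spiked Wigner and block models [7], [8]. Isotropic Gaussian mixtures are treated in [9], by conditioning cumulants on latent variables, and in [10]. Here the noise depends on the labels, and the signal is an arbitrary family of non-commuting matrices under a Haar rotation. Using the Weingarten expansion of [11], we reduce the problem to a single Gaussian integral.

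On the algorithmic side, thresholds that add two squared signal strengths appear in contextual block models [12], and our matrix is of Bethe Hessian type [13]. Matrix weights have recently given optimal spectral methods for multi-view models [14], [15] and multi-index models [16]. Our two "views" are a Gram matrix and its own entrywise square, so one is a function of the other. For scalar coefficients, the spectrum and norm of their combinations were found in [17], [18]. Matrix coefficients require a different argument to exclude outliers.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_q$ the $L^q$ norm. We set $P=I_n-\frac1n1_n1_n^T$. The constants $c,C>0$ do not depend on $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-K})$ for every $K$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le p^\varepsilon V$ w.o.p. for every $\varepsilon>0$. A random $o(1)$ is bounded in norm, w.o.p., by a deterministic sequence tending to zero. The positive semidefinite order is $\preceq$.

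## II. MODEL AND MAIN RESULTS

The classes $a_1,\dots,a_n\in\{1,\dots,k\}$ are independent, with fixed probabilities $c_1,\dots,c_k>0$. Given the classes, the columns $x_i\sim\mathcal N(\mu_{a_i},C_{a_i})$ of $X\in\mathbb R^{p\times n}$ are independent. Put $\gamma=n/p$ and $C_a^\circ=C_a-I_p$.

**Assumption 1** (Growth rate). *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$, and:*

1. *$\sum_ac_a\mu_a=0$ and $\|\mu_a\|=O(1)$.*
2. *$\sum_ac_aC_a=I_p$, and $\|C_a\|$, $\|C_a^{-1}\|$, $\operatorname{tr}C_a^\circ$ are $O(1)$.*
3. *$\mu_a^T\mu_b$ and $p^{-1/2}\operatorname{tr}C_a^\circ C_b^\circ$ converge.*

Item 2 is more restrictive than in [1]. A known average covariance can be whitened to $I_p$. Some condition on the traces is needed for a threshold to exist, because differences of order $\sqrt p$ already make the norms $\|x_i\|$ informative.

Let $r=k-1$. Encode the classes by vectors $y(a)\in\mathbb R^r$ with $\sum_ac_ay(a)=0$ and $\sum_ac_ay(a)y(a)^T=I_r$. Set $y_i=y(a_i)$ and $Y=[y_1,\dots,y_n]$. Then
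$$y_i^Ty_j=\frac{1_{\{a_i=a_j\}}}{c_{a_i}}-1$$
is the centered indicator that $i$ and $j$ share a class. There are unique vectors $\bar\mu_s$ and symmetric matrices $\Delta_s$ with $\mu_a=\sum_sy_s(a)\bar\mu_s$ and $C_a^\circ=\sum_sy_s(a)\Delta_s$. Define
$$M_{st}=\lim\bar\mu_s^T\bar\mu_t,\qquad T_{st}=\lim\frac{\operatorname{tr}\Delta_s\Delta_t}{\sqrt{2p}},\qquad \kappa=\frac1{c_0}\|M\otimes M+T\otimes T\|.$$

To express that the orientation of the mixture is unknown, let $O$ be an independent Haar orthogonal matrix, and put
$$\mathrm{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[f(OX)\,y_1^Ty_2]}{\sqrt{\mathbb Ef(OX)^2}}.$$
The polynomial $f$ may depend on all the parameters of the mixture. For polynomials in the inner products $x_i^Tx_j$, the rotation has no effect. The least mean square error in degree $D$ is $r-\mathrm{Corr}_D^2$, against $r$ for the trivial estimator.

**Theorem 1** (Sharp threshold). *Let Assumption 1 hold, fix $0<\varepsilon\le1/20$, and let $D=\lfloor p^\varepsilon\rfloor$.*

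*(i) If $\kappa<1$, then $\mathrm{Corr}_D=O(n^{-1/2})$.*

*(ii) If $\kappa>1$, then $\liminf\mathrm{Corr}_D>0$.*

Part (i) is an unconditional statement about polynomials. For general polynomial-time algorithms it is only evidence, and such evidence has exceptions [19].

Part (ii) comes from a spectral method. Let
$$G=\frac{X^TX}p,\qquad \Psi_{ij}=\frac{(x_i^Tx_j)^2}{p\sqrt{2p}}1_{\{i\ne j\}}.$$

**Assumption 2** (Kernel coefficients). *$A\succeq0$ and $B$ are fixed symmetric $\ell\times\ell$ matrices with*
$$\rho:=c_0^{-1}\|A\otimes A+B\otimes B\|<1.$$

With these coefficients, define
$$\alpha=A(I+\gamma A)^{-1},\qquad L=I+A+\gamma B^2,\tag{1}$$
$$H=L\otimes I_n-\alpha\otimes PGP-B\otimes P\Psi P.\tag{2}$$
Up to sign, scaling, centering and its diagonal blocks, $H$ is the kernel matrix $f(x_i^Tx_j/p)$ of the matrix-valued function $f(x)=\alpha x/\sqrt p+Bx^2/\sqrt2$. The scaling of $f'(0)$ is that of [1]. The strength of the signal in $H$ is
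$$\theta=c_0^{-1}\lambda_{\max}(A\otimes M+B\otimes T).$$

**Theorem 2** (Isolated eigenvectors). *Under Assumptions 1 and 2, there is $c>0$ such that the following hold w.o.p.*

*(i) $H$ has at most $2\ell r$ eigenvalues below $c$. Every unit vector $u$ with $u^THu\le0$ satisfies $\|(I_\ell\otimes Y)u\|^2\ge cn$.*

*(ii) If $\theta>1$, then $\lambda_{\min}(H)\le-c$. If $\theta<1$, then $\lambda_{\min}(H)\ge c$.*

Write $u=(u_1,\dots,u_n)$ with $u_i\in\mathbb R^\ell$. Then (i) reads $\frac1n\sum_{i,j}(u_i^Tu_j)(y_i^Ty_j)\ge c$, so the embedding $i\mapsto u_i$ correlates with the partition.

The choice $(A,B)=t(M,T)$ gives $\rho=t^2\kappa$ and $\theta=t\kappa$. When $\kappa>1$, every $t\in(\kappa^{-1},\kappa^{-1/2})$ therefore succeeds.

We next consider scalar coefficients. The matrices $K_{\alpha,\beta}=P(\alpha G+\beta\Psi)P$ are the quadratic kernels of [1] for a centered mixture, up to normalization and the treatment of the diagonal. Put
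$$\kappa_1=c_0^{-1}\max_{\|v\|=1}\big[(v^TMv)^2+(v^TTv)^2\big].$$

**Theorem 3** (Scalar kernels). *Let Assumption 1 hold.*

*(i) If $\kappa_1<1$, then for all fixed real $\alpha$ and $\beta\ne0$, the maximum of $\|Yu\|^2/n$ over all unit eigenvectors $u$ of $K_{\alpha,\beta}$ tends to zero in probability.*

*(ii) If $\kappa_1>1$, the dominant eigenvector of some $K_{\alpha,\beta}$ satisfies $\|Yu\|^2\ge cn$ w.o.p.*

*(iii) We have $\kappa_1\le\kappa$. Equality holds if $MT=TM$. The inequality is strict if $M$ and $T$ have no common eigenvector.*

The proofs are in Appendices A–C.

## III. APPLICATIONS

**Three classes.** Take three equally likely classes. Suppose that class 1 differs from the other two in its mean, and class 2 differs from the other two in its covariance, with equal strengths. Thus $M=\delta e_1e_1^T$ and $T=\delta e_2e_2^T$, where the unit vectors $e_a=y(a)/\sqrt2$ make angles of $120^\circ$.

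We have $(e_1^Te_2)^2=1/4$, and $\sum_{a=1}^3(v^Te_a)^4=9/8$ for every unit $v$. Hence
$$\kappa=\frac{5\delta^2}{4c_0},\qquad\kappa_1=\frac{9\delta^2}{8c_0}.$$
For $4/5<\delta^2/c_0<8/9$, no eigenvector of any scalar kernel in Theorem 3(i) is informative. A kernel with $2\times2$ coefficients succeeds.

**Tuning without labels.** By Theorem 2(i), a negative eigenvalue is informative even if $(A,B)$ is mismatched. This justifies a grid search, a device also used in [15].

**Corollary 1.** *For each $\eta>0$ there is a finite list of pairs $(A,B)$, depending only on $(k,c_0,\eta)$, with the following property. Under Assumption 1 with $\kappa\ge1+\eta$, w.o.p. some listed $H$ has a negative eigenvalue. Moreover, every eigenvector with negative eigenvalue of every listed $H$ satisfies the bound of Theorem 2(i).*

*Proof.* Take $\ell=r$. Testing on vectors $v\otimes v$ gives $\|A\|^2,\|B\|^2\le c_0\rho$ and $\|M\|^2,\|T\|^2\le c_0\kappa$. The set of pairs with $A\succeq0$ and $\rho\le(1+\eta)^{-1/2}$ is therefore compact. It contains $(1+\eta)^{-1/4}\kappa^{-1/2}(M,T)$. An $\epsilon$-net of it thus contains a pair with
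$$\theta\ge\sqrt\kappa\,\big((1+\eta)^{-1/4}-2\epsilon/\sqrt{c_0}\big).$$
This exceeds $1$ for small $\epsilon=\epsilon(\eta,c_0)$. Apply Theorem 2 to each point of the net. ∎

**Exhaustive search.** The barrier of Theorem 1 is not statistical in general.

**Proposition 1.** *For every $\eta>0$, some two-class model satisfying Assumption 1 has $\kappa=0$ and $\operatorname{tr}(C_1-C_2)^2=O(1)$, while a rotation-invariant estimator w.o.p. misclassifies at most $\eta n$ points, up to relabeling.*

*Proof.* Fix an even integer $j$ and let $n=jp$. Take uniform $y_i=\pm1$ and $x_i\sim\mathcal N(0,I+y_i\Delta)$, where $\Delta$ has rank $j$, trace zero and nonzero eigenvalues $\pm1/2$. Maximize
$$\frac1n\sum_is_i(x_i^TUx_i-\operatorname{tr}U)$$
over $s\in\{\pm1\}^n$ and symmetric $U$ of rank at most $j$ with $\|U\|_F\le1$.

Given the labels, this statistic has mean $(Ys/n)\operatorname{tr}U\Delta$. By the Hanson–Wright inequality [20], it deviates by $t\ge1$ with probability at most $2e^{-cnt}$. The matrices $U$ have a $1/4$-net of size $e^{Cpj}=e^{Cn}$ [21]. So w.o.p. all deviations are bounded by an absolute constant. As $\|\Delta\|_F=\sqrt j/2$, the maximizer has $|Ys|/n\ge1-C/\sqrt j$. Take $j$ large. ∎

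## IV. CONCLUSION

Under Assumption 1, the scale $\sqrt p$ of [1] is the right one for low-degree methods, and $\kappa=1$ is their exact threshold. A quadratic kernel suffices to reach it, but for three or more classes its coefficients must in general be matrices. We have not treated the critical case $\kappa=1$, the best error rate above the threshold, or an unknown anisotropic average covariance.

## APPENDIX A. PROOF OF THEOREM 1(i)

### A.1. Cumulants

Replace $X$ by $OX$ and write $\xi=y_1^Ty_2$. Let $\mathcal K_d$ be the $d$-th derivative at $0$ of
$$\mathcal K(t)=\mathbb E[\xi e^{\langle t,X\rangle}]\big/\mathbb Ee^{\langle t,X\rangle},\qquad t=(t_1,\dots,t_n)\in(\mathbb R^p)^n.$$
Multiplying by the denominator and comparing Taylor coefficients gives, for every polynomial $f$,
$$\mathbb E[\xi f]=\sum_d\frac1{d!}\langle\mathcal K_d,\mathbb E\nabla^df\rangle .$$

Given $O$ and the labels, $X$ is Gaussian with a block-diagonal covariance $\Sigma$. Write $\mathbb E'$ for this conditional expectation. The Hermite expansion gives $\mathbb E'f^2=\sum_d\langle\mathbb E'\nabla^df,\Sigma^{\otimes d}\mathbb E'\nabla^df\rangle/d!$. Cauchy–Schwarz now yields a version of the bound of [6]:
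$$\mathrm{Corr}_D^2\le\sum_{d\le D}\frac1{d!}\sum_{i:[d]\to[n]}\mathbb E|\mathcal K_d(i)|_i^2.\tag{3}$$
Here $\mathcal K_d(i)\in(\mathbb R^p)^{\otimes d}$ is the derivative in $t_{i(1)},\dots,t_{i(d)}$, and $|\cdot|_i^2$ is the quadratic form of $\bigotimes_j(OC_{a_{i(j)}}O^T)^{-1}$.

For $t\in\mathbb R^p$ put
$$h_s(t)=\bar\mu_s^Tt+\tfrac12t^T\Delta_st,\qquad w=\log\mathbb E_ye^{y^Th},\qquad\varphi=\frac{\mathbb E_y[ye^{y^Th}]}{\mathbb E_ye^{y^Th}}.$$
Let $U=\varphi(O^Tt_1)^T\varphi(O^Tt_2)$ and $V=\sum_iw(O^Tt_i)$. The factors $e^{\|t_i\|^2/2}$ cancel, so
$$\mathcal K(t)=\frac{\mathbb E_O[Ue^V]}{\mathbb E_Oe^V}=\sum_{v\ge0}\frac1{v!}\operatorname{cum}_O(U,\underbrace{V,\dots,V}_v).\tag{4}$$

A *rooted partition* $\sigma$ of $[d]$ is a set partition with two distinguished blocks $B_1\ne B_2$. Write $w^{(B)}$ for $\nabla^{|B|}w(0)$ placed on the tensor indices in $B$, and define
$$\mathcal T_\sigma=\Big(\sum_s\varphi_s^{(B_1)}\otimes\varphi_s^{(B_2)}\Big)\otimes\bigotimes_{B\ne B_1,B_2}w^{(B)}.$$
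Let $\mathcal C_\sigma$ be the joint cumulant over $O$ of the rotated factors of this product, with the parenthesis counted as one factor. Since $w(0)=0$ and $\varphi(0)=0$, differentiating (4) gives
$$\mathcal K_d(i)=\sum_\sigma\mathcal C_\sigma.\tag{5}$$
The sum is over those $\sigma$ for which $i$ is constant on each block, equal to $1$ on $B_1$ and equal to $2$ on $B_2$.

### A.2. Reduction to a Gaussian integral

Let $\Gamma$ be a $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, and set $\mathcal V_\sigma=\mathbb E\langle\mathcal T_\sigma,\Gamma^{\otimes d}\mathcal T_\sigma\rangle$.

**Lemma 1.** *Uniformly in $d\le D$, $\sigma$, $i$, $O$ and the labels, $|\mathcal C_\sigma|_i^2\le C\mathcal V_\sigma$.*

*Proof.* Both sides vanish for odd $d$, so let $d=2e$. For a pairing $\pi$ of $[d]$, let $\delta_\pi$ be the corresponding product of Kronecker symbols. Wick's formula gives
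$$\mathcal V_\sigma=p^{-e}\sum_\pi\langle\delta_\pi,\mathcal T_\sigma\rangle^2.$$

Let $\operatorname{dist}(\pi,\pi')$ be $e$ minus the number of loops in $\pi\cup\pi'$. We use the classical identity
$$\sum_{\pi'}x^{\operatorname{dist}(\pi,\pi')}=\prod_{j<e}(1+2jx).\tag{6}$$
The Gram matrix of the $\delta_\pi$ is $p^e(I+N)$, where $N_{\pi\pi'}=p^{-\operatorname{dist}(\pi,\pi')}1_{\{\pi\ne\pi'\}}$. By (6), $\|N\|=O(D^2/p)$.

For a partition $\nu$ of $[d]$, the operator $\bigotimes_{B\in\nu}\mathbb EO^{\otimes B}$ is the orthogonal projection on the span of those $\delta_\pi$ for which $\pi$ refines $\nu$ [11]. Its coefficients form the inverse of the corresponding principal submatrix of $p^e(I+N)$. Expand this inverse as a Neumann series, indexed by chains $\pi_0,\dots,\pi_j$ of pairings that refine $\nu$.

Now apply the moment–cumulant formula. For a given chain, the Möbius coefficients of the admissible $\nu$ sum to $1$ if the chain connects all the factors, and to $0$ otherwise. Thus
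$$\mathcal C_\sigma=\sum_{\pi,\pi'}W_{\pi\pi'}\langle\delta_{\pi'},\mathcal T_\sigma\rangle\delta_\pi,\qquad|W_{\pi\pi'}|\le p^{-e}[(I-N)^{-1}]_{\pi\pi'}.$$
In particular $\|W\|\le Cp^{-e}$.

In the inner product of $|\cdot|_i$, each loop contributes the trace of a product of matrices $C_a^{-1}$. A loop with two indices contributes at most $\max_a\operatorname{tr}C_a^{-2}\le p+C\sqrt p$ in absolute value. A loop with $2j\ge4$ indices contributes at most $pC^{j-1}$. The Gram entries are therefore bounded by $p^e(1+Cp^{-1/2})^e(C/p)^{\operatorname{dist}(\pi,\pi')}$. By (6), this Gram matrix has norm at most $Cp^e$. Combining the two norm bounds proves the lemma. ∎

Set $b_j=1$ for $j\le4$ and $b_j=D^j$ for $j\ge5$. For functions analytic at $0\in\mathbb R^p$, define the formal series
$$[f,g]=\sum_{j\ge1}\frac{b_j}{j!}\langle\nabla^jf(0),\Gamma^{\otimes j}\nabla^jg(0)\rangle,\qquad F(\Gamma)=\sum_{s,t}[\varphi_s,\varphi_t]^2\,e^{n[w,w]}.$$
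Let $F_d$ be the part of $F$ of degree $d$ in $\Gamma$.

**Lemma 2.** $\mathrm{Corr}_D^2\le C\sum_{d\le D}\mathbb EF_d(\Gamma)$.

*Proof.* If $\mathcal K_d(i)\ne0$, the level sets of $i$ form a rooted partition $\tau$, with roots $i^{-1}(1)$ and $i^{-1}(2)$. At most $n^{|\tau|-2}$ maps $i$ give the same $\tau$. The sum (5) runs over the refinements $\sigma\le\tau$ whose roots lie in the respective roots of $\tau$.

Put $b(\sigma)=\prod_{B\in\sigma}b_{|B|}$ and $x=(512D^8)^{-1}$. A refinement with $|\sigma|-|\tau|=j$ is specified by at most $2j$ new blocks, each marked as first root, second root or neither. Since $\sum_{\emptyset\ne B\subset[d]}b_{|B|}^{-1}\le5D^4$,
$$\sum_{\sigma\le\tau}\frac{x^{|\sigma|-|\tau|}}{b(\sigma)}\le\sum_{j\ge0}x^j(16D^4)^{2j}=2.$$
Cauchy–Schwarz and Lemma 1 give
$$\sum_i|\mathcal K_d(i)|_i^2\le C\sum_\sigma n^{|\sigma|-2}b(\sigma)\mathcal V_\sigma\sum_{\tau\ge\sigma}(nx)^{|\tau|-|\sigma|}.$$
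At most $D^{2j}$ partitions arise from $\sigma$ by $j$ mergers. As $D^{10}=o(n)$, the last sum is bounded. Finally, the exponential formula for set partitions gives
$$\frac1{d!}\sum_\sigma n^{|\sigma|-2}b(\sigma)\mathcal V_\sigma=\mathbb EF_d.$$
Insert this in (3). ∎

### A.3. Moments of networks

A *network of order $m$* consists of $m$ factors, divided into left and right factors, and a bijection between the left and right indices. Each factor is a vector $\bar\mu_s$ or a matrix $\Delta_s$. The value of the network is the full contraction, with a copy of $\Gamma$ on each edge of the bijection.

**Lemma 3.** *For even $q$, a network $\mathcal N$ of order $m$ satisfies*
$$\|\mathcal N\|_q\le(C\sqrt{qm}\,p^{-1/4})^m.\tag{7}$$
*If it is connected, $m=4$ and $q\le p^{1/18}$, then $\|\mathcal N\|_q\le C\sqrt q/p$.*

*Proof.* Suppose there are $m_1$ vectors and $m_2$ matrices. Expand $\mathbb E\mathcal N^q$ over the pairings of the edges of $q$ copies. Each pairing has weight $p^{-q(m_1+2m_2)/4}$. It arranges the factors into *strands*, which are either traces of products of matrices or such products between two vectors.

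A strand of $j$ factors is at most $C^j$ in absolute value, except that traces with $j\ge2$ are at most $C^j\sqrt p$. Here we use $\operatorname{tr}\Delta_s=O(1)$ and $\|\Delta_s\|_F^2=O(\sqrt p)$. Allot $p^{1/4}$ to each matrix. Relative to this allotment, a strand with $j\ne2$ factors gains a factor at most $p^{-j/12}$. So a pairing contributes at most
$$(Cp^{-1/4})^{qm}p^{-u/12},$$
where $u$ counts the factors outside two-factor strands. There are at most $(qm)^{qm/2}$ pairings, which proves (7).

For the second claim, call a copy good if all its factors lie in two-factor strands. In such a strand, all edges at one factor are paired with edges at the other. By connectedness, a good copy is paired entirely with a single good copy, possibly itself. Hence at most $\binom qvC^qq^{(q-v)/2}(4q)^{2v}$ pairings have $v$ bad copies, and these have $u\ge v$. Summing over $v$ gives
$$\mathbb E\mathcal N^q\le(C\sqrt q/p)^q(1+16q^{3/2}p^{-1/12})^q.\qquad∎$$

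### A.4. End of the proof

As functions of $h$, both $w=\frac12\|h\|^2+O(\|h\|^3)$ and $\varphi=h+O(\|h\|^2)$ are analytic near zero and independent of $p$. Truncate them at degree $D$ in $h$. This does not change $F_d$ for $d\le D$, and it makes $F$ an entire function.

Each bracket is now a combination of networks of order $m\le2D$. The absolute coefficients at order $m$ sum to at most $(CDm)^m$. For $m\le5$ they sum to $O(1)$, since there are then at most four edges. Setting
$$R_{st}=[h_s,h_t]=\bar\mu_s^T\Gamma\bar\mu_t+\tfrac12\operatorname{tr}\Delta_s\Gamma\Delta_t\Gamma^T,$$
we obtain
$$[w,w]=\tfrac12\sum_{s,t}R_{st}^2+S+S'.$$
Here $S$ collects the connected networks of order $4$, and $S'$ those of order at least $5$.

Fix $\kappa'>\kappa$ and $\varrho\in(1,2)$ with $\varrho^4\kappa'<1$. Let $S_*$ and $S'_*$ be $n$ times the sums of the absolute values of the terms of $S$ and $S'$, evaluated at $\varrho\Gamma$. Let $q_0$ be the largest even integer below $p^{1/18}$. Lemma 3 gives
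$$\mathbb P(S_*>x)\le Ce^{-cx^2}\quad(x\le p^{1/36}),\tag{8}$$
$$\|S'_*\|_{q_0}\le Cq_0^{5/2}p^{-1/4}+n\sum_{m=6}^{2D}(CDm^{3/2}q_0^{1/2}p^{-1/4})^m=O(p^{-1/30}).$$
In the last sum the ratio of consecutive terms tends to zero uniformly, so $m=6$ dominates.

Let $\mathcal E$ be the event that $S_*\le p^{1/36}$, that $S'_*\le1$, and that both homogeneous parts of $R$ have norm at most $p^{-1/4}$. These bounds and (7) give $\mathbb P(\mathcal E^c)\le Ce^{-cp^{1/18}}$.

Let $\zeta\in\mathbb C$ have modulus $\varrho$, and let $U\in\mathbb R^{r\times r}$ have $\|U\|_F=1$. The variable $Q=\langle U,\operatorname{Re}R(\zeta\Gamma)\rangle$ is a quadratic polynomial in standard Gaussians. Its mean, and the operator norm of its quadratic part, are $O(1/p)$. Its variance is at most
$$\frac{\varrho^4}p\big(\langle U,MUM+TUT\rangle+o(1)\big)\le\frac{\varrho^4(\kappa+o(1))}n.$$
Diagonalizing the quadratic part shows that, for $|\lambda|=O(p^{3/4})$,
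$$\log\mathbb Ee^{\lambda Q}\le o(1)+\lambda^2\varrho^4\kappa'/(2n).$$
Hence $\mathbb P(Q>x)\le C\exp(-nx^2/(2\varrho^4\kappa'))$ for $0\le x\le Cp^{-1/4}$. A fine finite net of matrices $U$ then gives $\eta>0$ with
$$\mathbb E\big[\exp\big(\tfrac{1+\eta}2\,n\|\operatorname{Re}R(\zeta\Gamma)\|_F^2\big);\mathcal E\big]\le C.$$

By (8), $e^{S_*}1_{\mathcal E}$ has bounded moments of every fixed order. By (7), $[\varphi_s,\varphi_t](\zeta\Gamma)$ is $O(p^{-1/2})$ in every fixed $L^q$. Since $\operatorname{Re}(z^2)\le(\operatorname{Re}z)^2$, Hölder's inequality yields $\mathbb E[|F(\zeta\Gamma)|;\mathcal E]\le C/p$. Cauchy's formula gives
$$\mathbb E[|F_d|;\mathcal E]\le C\varrho^{-d}/p.$$

Finally, $F_d$ is a combination of networks of order at most $2D$, with total absolute coefficient at most $p^{CD}$. By (7), $\|F_d\|_2\le p^{CD}$. Since $D\log p=o(p^{1/18})$, the contribution of $\mathcal E^c$ is negligible. Lemma 2 gives $\mathrm{Corr}_D^2=O(1/p)$. ∎

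## APPENDIX B. THE NOISE MATRIX

We often use Gaussian hypercontractivity: for a Gaussian polynomial $Q$ of bounded degree, $Q\prec\|Q\|_2$ and $\|Q\|_2\le C\|Q\|_1$.

**Lemma 4.** *Let $(\xi_i,\eta_i)_{i\le n}$ be independent pairs of centered vectors of dimension at most $p^2$, whose coordinates are Gaussian polynomials of degree at most two. Suppose that their covariance operators are bounded and that $\mathbb E\|\xi_i\|^2\le v$, with $v\ge p$. Then*
$$\big\|(\langle\xi_i,\eta_j\rangle1_{\{i\ne j\}})_{ij}\big\|\prec\sqrt{pv}.$$

*Proof.* For independent vectors with $\|u_i\|^2\prec v'$, truncation and the matrix Chernoff inequality [22] give $\|\sum u_iu_i^T\|\prec\|\sum\mathbb Eu_iu_i^T\|+v'$. So the Gram matrix of the $\xi_i$ has norm $\prec v$.

Fix $S\subset[n]$ and condition on $(\xi_i)_{i\in S}$. The columns of the $S\times S^c$ block are independent, with covariances $\prec v$ and squared norms $\prec nv$. The same inequality bounds this block by $O_\prec(\sqrt{nv})$. All moments are polynomially bounded, so the bound also holds in each $L^q$, up to $p^\varepsilon$. The whole matrix is four times the average of these blocks over $S$. ∎

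### B.1. Deleting a sample or a coordinate

Let $Z=[z_1,\dots,z_{n'}]$ be a $p'\times n'$ standard Gaussian matrix, with $p-p'=O(p^{3/4})$ and $n-n'=O(\log p)$. Put $F_i=z_iz_i^T-I$ and
$$G_0=\frac{Z^TZ}p,\qquad(\Phi_0)_{ij}=\frac{\langle F_i,F_j\rangle}{p\sqrt{2p}}1_{\{i\ne j\}},\qquad H_0=L\otimes I-\alpha\otimes G_0-B\otimes\Phi_0.$$
For now $L,\alpha,B$ are any bounded symmetric $\ell\times\ell$ matrices. We have $\|G_0\|\le C$ w.o.p., and $\|\Phi_0\|\prec1$ by Lemma 4.

Let $\operatorname{Tr}$ denote the sum of the diagonal $\ell\times\ell$ blocks, and set
$$\tau(S)=\frac1n\operatorname{Tr}S,\qquad\tilde\tau(S)=\frac1p\operatorname{Tr}(S(I\otimes G_0)).$$
We use the same notation after a deletion.

*Deleting sample $1$* leaves matrices $Z',G',H'$. The removed block column of $H_0$ is $-b$, where $b=\alpha\otimes(Z'^Tz_1/p)+B\otimes\phi$ and $\phi=((\Phi_0)_{j1})_{j>1}$. The two terms have opposite parity in $z_1$. So, for $S$ depending only on $Z'$,
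$$\mathbb E[b^TSb\mid Z']=\alpha\tilde\tau(S)\alpha+\gamma B\tau(S(I\otimes N))B,\tag{9}$$
where $N=(\langle F_i,F_j\rangle/p^2)_{i,j>1}=I+O_\prec(p^{-1/4})$.

The Jacobian of $z_1\mapsto\phi$ has norm at most
$$Cp^{-3/2}\big(\|Z'\|\max_{j>1}|z_j^Tz_1|+\sqrt n\|z_1\|\big)\prec p^{-1/2}.$$
The Jacobian of $Z'^Tz_1/p$ is also $\prec p^{-1/2}$, and $\|b\|\prec1$. The Poincaré inequality and hypercontractivity, given $Z'$, yield
$$b^TSb=\alpha\tilde\tau(S)\alpha+\gamma B\tau(S)B+O_\prec(p^{-1/4}\|S\|).\tag{10}$$

*Deleting a row* $\zeta\in\mathbb R^{n'}$ of $Z$ leaves matrices $G'',H''$. With $W=I_\ell\otimes\zeta/\sqrt p$,
$$H_0=H''-W\alpha W^T-E.$$
The diagonal blocks of $E$ vanish, and for $i\ne j$,
$$E_{ij}=B\Big(\sqrt{2/p}\;\zeta_iG''_{ij}\zeta_j+\frac{(\zeta_i^2-1)(\zeta_j^2-1)}{p\sqrt{2p}}\Big).\tag{11}$$
Thus $\|E\|\prec p^{-1/2}$. For $S$ independent of $\zeta$,
$$W^TSW=\gamma\tau(S)+O_\prec(p^{-1/2}\|S\|).\tag{12}$$
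For any $S$, the sum of $W^TSW$ over all rows equals $p\,\tilde\tau(S)$.

### B.2. The limiting spectrum

**Lemma 5.** *There are Stieltjes transforms $g,\tilde g$ of positive semidefinite matrix measures, depending only on $(L,\alpha,B,\gamma)$, such that*
$$g^{-1}=L-z-a(g)-\gamma BgB,\qquad\tilde g=(I-\gamma g\alpha)^{-1}\gamma g,\tag{13}$$
*where $a(g)=\alpha(I-\gamma g\alpha)^{-1}=\alpha+\alpha\tilde g\alpha$. On each compact subset of $\mathbb C^+$ there is $c>0$ such that, w.o.p., $\tau((H_0-z)^{-1})$ and $\tilde\tau((H_0-z)^{-1})$ are within $p^{-c}$ of $g$ and $\tilde g$. This holds uniformly over bounded parameters. Moreover, $g(z)$ is the only symmetric solution of (13) with positive definite imaginary part.*

*Proof.* The Schur complement formula with (10) gives the first equation for the empirical transforms, in the form involving $\alpha+\alpha\tilde g\alpha$. The resolvent identity with (12) gives the second. The errors are $O_\prec(p^{-1/4})$, since a deletion changes the transforms by $O_\prec(p^{-1/2})$.

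For large $\operatorname{Im}z$, the map $g\mapsto(L-z-a(g)-\gamma BgB)^{-1}$ is a contraction near zero. This gives the approximation on a disc high in $\mathbb C^+$. Vitali's theorem extends the limits and their equations to $\mathbb C^+$. The three-circles theorem propagates a polynomial rate to compact sets.

Uniqueness is the analogue of [23]. The identity $a(g_1)-a(g_2)=\gamma a(g_1)(g_1-g_2)a(g_2)$ shows that any solution satisfies
$$\operatorname{Im}g=(\operatorname{Im}z)gg^*+\mathcal L_g(\operatorname{Im}g),\qquad\mathcal L_g(Q)=\gamma g\big(a(g)Qa(g)^*+BQB\big)g^*.$$
The map $\mathcal L_g$ preserves positivity, so $\mathcal L_g^j(I)\to0$ when $\operatorname{Im}g$ is positive definite. The difference $Q$ of two such solutions satisfies
$$Q=\gamma g_1\big(a(g_1)Qa(g_2)+BQB\big)g_2.$$
Iterating and using Cauchy–Schwarz gives $\|Q\|\le\|\mathcal L_{g_1}^j(I)\|^{1/2}\|\mathcal L_{g_2}^j(I)\|^{1/2}\|Q\|$. Hence $Q=0$. ∎

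### B.3. Absence of outliers

**Proposition 2.** *Under Assumption 2 and (1), w.o.p. $H_0\succeq cI$ and $\tau(H_0^{-1})=I+o(1)$.*

*Proof.* We show that the expected number of eigenvalues near zero satisfies a contracting recursion under deletions. Put $J=I+\gamma A=(I-\gamma\alpha)^{-1}$, so that $\alpha J=A$. The map
$$\mathcal L(Q)=\gamma(AQA+BQB)$$
has norm $\rho+o(1)<1$ for the Frobenius norm. Let $Q_0=\sum_{j\ge0}\mathcal L^j(I)$. Then $Q_0\succeq I$ and $\mathcal L(Q_0)=Q_0-I$.

*Step 1: few eigenvalues lie near zero.* The pair $(g,z)=(I,0)$ solves (13). The implicit function theorem gives an analytic symmetric solution near $z=0$, real on the real axis, with derivative $Q_0$ at zero. Its imaginary part is positive definite for small $z\in\mathbb C^+$, so it equals $g$.

Fix a small $\epsilon>0$. The measures of $g$ and $\tilde g$ then vanish on $[-6\epsilon,6\epsilon]$, and $g(\lambda)=I+O(\epsilon)$ there. Constants multiplying $\epsilon$ below do not depend on $\epsilon$.

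Integrate $(1+x^2/(4\epsilon^2))^{-m}$ against the empirical spectral measure, using circles of radius $\epsilon$ around $\pm2i\epsilon$. By Lemma 5, the fraction of eigenvalues in $[-2\epsilon,2\epsilon]$ is at most $C(5^{-m}+3^mp^{-c})$. Take $m$ to be a small multiple of $\log p$. For some $\eta\in(0,1)$, w.o.p.,
$$\#\{\text{eigenvalues of }H_0\text{ in }[-2\epsilon,2\epsilon]\}\le p^{1-\eta}.\tag{14}$$

Let $\delta=(\log p)^{-2}$ and $\mathcal I_j=[-\epsilon+j\delta,\epsilon-j\delta]$, for $j=O(\log p)$. Let $\Pi_j$ be the spectral projector of $H_0$ on $\mathcal I_j$. For $\lambda\in\mathcal I_{j+1}$, let $R_j(\lambda)$ be the inverse of $H_0-\lambda$ on the kernel of $\Pi_j$, extended by zero. Its norm is at most $\delta^{-1}$. By (14) and Lemma 5,
$$\tau(R_j(\lambda))=g(\lambda)+o(1),\qquad\tilde\tau(R_j(\lambda))=\tilde g(\lambda)+o(1).\tag{15}$$
Primes denote the same objects after a deletion. All estimates hold uniformly in $\lambda$, by a polynomially fine grid. Define
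$$\nu_j(n',p')=\mathbb E\operatorname{Tr}\Pi_j,\qquad\tilde\nu_j(n',p')=\mathbb E\operatorname{Tr}(\Pi_j(I\otimes G_0)).$$

*Step 2: deleting a sample.* Let $(u_1,u')$ be a unit eigenvector with eigenvalue $\lambda\in\mathcal I_{j+1}$. The eigenvalue equation gives $(I-\Pi'_j)u'=R'_j(\lambda)bu_1$, and therefore
$$\big(L-\alpha\|z_1\|^2/p-\lambda-b^TR'_j(\lambda)b\big)u_1=b^T\Pi'_ju'.$$
By (10), (13) and (15), the matrix on the left is $I+O(\epsilon)$. Sum $u_1u_1^T$ over an orthonormal eigenbasis and use $\sum u'u'^T\preceq I$. We obtain, w.o.p.,
$$(\Pi_{j+1})_{11}\preceq b^T\Pi'_jb+C\epsilon\operatorname{tr}(b^T\Pi'_jb)I.$$

Together with (9), (14) and hypercontractivity, this gives
$$\max_i\operatorname{tr}(\Pi_j)_{ii}\prec p^{-\eta}\qquad(j\ge1).\tag{16}$$
Taking expectations instead gives, for any fixed $K$,
$$\nu_{j+1}(n',p')\preceq\gamma(\alpha\tilde\nu_j\alpha+B\nu_jB)+(C\epsilon\operatorname{tr}\nu_j+p^{-K})I,\tag{17}$$
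with the right side evaluated at $(n'-1,p')$.

*Step 3: deleting a coordinate.* Let $j\ge1$ and $R=R''_j(\lambda)$. We first show that
$$\|W^TRE\Pi''_j\|^2\prec p^{-1-\eta}.\tag{18}$$
The second term of (11) is $B$ tensored with a matrix of rank one, up to a diagonal of norm $\prec p^{-3/2}$. Its product with $\Pi''_j$ has squared norm $\prec p^{-2}\operatorname{tr}\Pi''_j$. This suffices, by (14).

On a unit vector $\xi$, the first term of (11) contributes the cubic polynomial
$$\frac{\sqrt2}p\sum_{l}\sum_{m\ne i}\zeta_l\zeta_m\zeta_i\,G''_{mi}R_{lm}B\xi_i .$$
Its conditional second moment is controlled by the squared norms of its coefficient tensor and of the contractions $l=i$ and $l=m$. The first two are at most $Cp^{-2}\|R\|^2\|G''\|^2$, by Cauchy–Schwarz. The third is at most
$$Cp^{-2}\sum_i\|\xi_i\|^2d_i,\qquad d_i=\Big\|\sum_{m\ne i}G''_{mi}R_{mm}\Big\|_F^2,$$
and $\sum_id_i\le Cn\|R\|^2\|G''\|^2$. Sum over an orthonormal basis of the range of $\Pi''_j$. The total is
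$$\prec p^{-2}\big(\operatorname{tr}\Pi''_j+n\max_i\operatorname{tr}(\Pi''_j)_{ii}\big).$$
Now (14), (16) and hypercontractivity prove (18).

An eigenvector $u$ of $H_0$ with eigenvalue $\lambda\in\mathcal I_{j+1}$ satisfies
$$u=(I-RE)^{-1}(\Pi''_ju+RW\alpha W^Tu).$$
Multiply by $W^T$, and use (12), (15), (18) and $\|RE\|^2\prec p^{-1}$. This gives
$$W^Tu=(J+O(\epsilon))\big(W^T\Pi''_ju+O_\prec(p^{-(1+\eta)/2})\|\Pi''_ju\|\big).$$
Sum the outer products over an orthonormal eigenbasis, noting that $\sum\|\Pi''_ju\|^2\le\operatorname{tr}\Pi''_j$. Then take expectations and sum over the rows:
$$\tilde\nu_{j+1}(n',p')\preceq J\nu_jJ+(C\epsilon\operatorname{tr}\nu_j+p^{-K})I,\tag{19}$$
with the right side evaluated at $(n',p'-1)$.

*Step 4: iteration.* Let $m=\lceil C_K\log p\rceil$. Let $x_j$ be the least number such that $\nu_{2j+1}\preceq x_jQ_0$ at all sizes obtained by deleting at most $m-j$ samples and at most $m-j$ coordinates. Combine (17) and (19), using $\nu_{j+1}\preceq\nu_j$, $\alpha J=A$ and $\mathcal L(Q_0)=Q_0-I$. For $\epsilon$ small enough,
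$$x_{j+1}\le(1-c)x_j+Cp^{-K}.$$
Since $x_0\le n$, a large $C_K$ gives $x_m=O(p^{-K})$. Hence w.o.p. $H_0$ has no eigenvalue in $[-\epsilon/2,\epsilon/2]$.

The argument is uniform over $(tA,tB)$, $0\le t\le1$. Along this path, $H_0$ starts at the identity and has Lipschitz constant $\prec1$. Apply the conclusion on a grid of mesh $1/p$. No eigenvalue can cross the gap, so $H_0\succeq(\epsilon/2)I$ at $t=1$. Lemma 5 then gives $\tau(H_0^{-1})=g(0)+o(1)=I+o(1)$. ∎

## APPENDIX C. PROOFS OF THEOREMS 2, 3 AND 1(ii)

### C.1. Separating signal from noise

Let $\mathcal U$ be spanned by the $\bar\mu_s$ and by the eigenvectors of the $\Delta_s$ whose eigenvalues exceed $p^{-1/8}$ in modulus. Its dimension is $O(p^{3/4})$. Let $\Pi$ be the projector on $\mathcal U$.

Write $x_i=\mu_{a_i}+C_{a_i}^{1/2}\omega_i$ with $\omega_i$ standard Gaussian, and set
$$z_i=(I-\Pi)\omega_i,\qquad v_i=\Pi C_{a_i}^{1/2}\Pi\omega_i.$$
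Build $F_i,G_0,\Phi_0,H_0$ from the $z_i\in\mathcal U^\perp$. They are independent of all the $(y_i,v_i)$. Since $\|(C_a^{1/2}-I)(I-\Pi)\|=O(p^{-1/8})$,
$$G=G_0+V^TV/p+o(1),\qquad V=[\mu_{a_i}+v_i]_{i\le n}.\tag{20}$$

We next show that
$$P\Psi P=P(\Phi_0+Y^TTY/p)P+o(1).\tag{21}$$
Condition on the labels. Replacing $(x_i^Tx_j)^2$ by $\langle x_ix_i^T-I,x_jx_j^T-I\rangle$ changes $P\Psi P$ by $O_\prec(p^{-1/2})$, because $P$ removes terms that depend on one index only.

Write $x_ix_i^T-I=\hat F_i+\bar F_i$, where $\bar F_i=C_{a_i}^\circ+\mu_{a_i}\mu_{a_i}^T$ is the mean. There are three kinds of terms.

- We have $\langle\bar F_i,\bar F_j\rangle=\sqrt{2p}\,(y_i^TTy_j+o(1))$. This gives $Y^TTY/p$.
- We have $\langle\hat F_i,\bar F_j\rangle\prec p^{1/4}$. These terms contribute $O_\prec(p^{-1/4})$ in Frobenius norm.
- Both $\hat F_i$ and $F_i$ have bounded covariance operators, and $\mathbb E\|\hat F_i-F_i\|_F^2\le Cp\,\mathbb E\|x_i-z_i\|^2=O(p^{7/4})$. By Lemma 4, replacing $\langle\hat F_i,\hat F_j\rangle$ by $\langle F_i,F_j\rangle$ costs $O_\prec(p^{-1/8})$.

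This proves (21).

Let $\Omega$ have rows $(y_i^T,v_i^T)/\sqrt n$, with $v_i$ written in an orthonormal basis of $\mathcal U$. The vectors $(y_i,v_i)$ are independent, centered and uniformly sub-Gaussian, with common covariance $I+o(1)$. For $S$ of bounded norm and independent of $\Omega$,
$$\Omega^TS\Omega=(n^{-1}\operatorname{tr}S)I+o(1).\tag{22}$$
Indeed, a fixed unit bilinear form deviates from its mean by $p^{-1/10}$ with probability at most $Ce^{-cp^{4/5}}$. This is the Hanson–Wright inequality [20], whose decoupling proof applies equally to independent pairs. A net of size $e^{O(p^{3/4})}$ gives (22). In particular, $P\Omega=\Omega+o(1)$.

Let $\bar\mu=[\bar\mu_1,\dots,\bar\mu_r]$ in the same basis, and put $\mathcal O=I_\ell\otimes\Omega$. By (20)–(22),
$$H=\bar H_0-\mathcal O\Theta\mathcal O^T+o(1),\qquad\Theta=\gamma\begin{pmatrix}\alpha\otimes M+B\otimes T&\alpha\otimes\bar\mu^T\\\alpha\otimes\bar\mu&\alpha\otimes I\end{pmatrix}.\tag{23}$$
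Here $\bar H_0=(I\otimes P)H_0(I\otimes P)+L\otimes(I-P)$ differs from $H_0$ by a matrix of bounded rank. Formula (23) holds for all bounded symmetric $L,\alpha,B$.

### C.2. Proof of Theorem 2

By Proposition 2, $\bar H_0\succeq cI$ and $\tau(\bar H_0^{-1})=I+o(1)$. By (22), $U=\bar H_0^{-1/2}\mathcal O$ satisfies $U^TU=I+o(1)$. Also
$$H=\bar H_0^{1/2}\big(I-U\Theta U^T+o(1)\big)\bar H_0^{1/2}.\tag{24}$$

The lower diagonal block of $I-\Theta$ is $(I+\gamma A)^{-1}\otimes I$, which is uniformly positive definite. Its Schur complement is
$$I-\gamma(A\otimes M+B\otimes T)+o(1).$$
Thus $\lambda_{\min}(I-\Theta)$ is at least $c$ if $\theta<1$, and at most $-c$ if $\theta>1$. In the first case, (24) gives $H\succeq cI$. In the second, test (24) on the bounded vector $\bar H_0^{-1/2}Ue$, where $e$ is a bottom eigenvector of $I-\Theta$. This proves (ii).

For (i), let $\Theta_1=\operatorname{diag}(0,\gamma\alpha\otimes I)$. The same argument gives $\bar H_0-\mathcal O\Theta_1\mathcal O^T\succeq cI$. The matrix $\mathcal O(\Theta-\Theta_1)\mathcal O^T$ has rank at most $2\ell r$. Its quadratic form at a unit vector $u$ is at most $C\|(I\otimes Y)u\|/\sqrt n$. Both claims now follow from (23). ∎

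### C.3. Proof of Theorem 3

(i) Use (23) with $\ell=1$, $L=0$ and $B=\beta$, so that $H=-K_{\alpha,\beta}$. Fix $z\in\mathbb C^+$. Lemma 5, (22) and the resolvent identity give
$$(I-g\Theta)\,\Omega^T(H-z)^{-1}\Omega=gI+o(1).$$
Let $\mathcal G(z)=Y(H-z)^{-1}Y^T/n$. Eliminating the second block gives
$$(I-N)\mathcal G(z)=gI+o(1),\qquad N=\gamma g\,(a(g)M+\beta T).$$

The imaginary part of (13) shows that $\gamma|g|^2(|a(g)|^2+\beta^2)\le1$. For a complex unit vector $v$, the pair $(v^*Mv,v^*Tv)$ is a convex combination of two such pairs with real unit vectors. By Cauchy–Schwarz, $|v^*Nv|\le\sqrt{\kappa_1}+o(1)$. Therefore
$$\|\mathcal G(z)\|\le\frac{\sqrt{c_0}}{|\beta|(1-\sqrt{\kappa_1})}+o(1).$$

The constant does not depend on $z$. A unit eigenvector with eigenvalue in $[x-\eta,x+\eta]$ thus satisfies
$$\|Yu\|^2/n\le2\eta\operatorname{Im}\operatorname{tr}\mathcal G(x+i\eta)\le C\eta .$$
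Finitely many such intervals cover any bounded set. The spectral measures of the rows of $Y/\sqrt n$ are tight in probability, because the deterministic equivalent of $-i\eta\,\mathcal G(i\eta)$ tends to $I$ as $\eta\to\infty$. Letting the width of the intervals tend to zero proves (i).

(ii) Let $v$ attain the maximum defining $\kappa_1$. Take $\ell=1$ and $(A,B)=t(v^TMv,v^TTv)$, with $\kappa_1^{-1}<t<\kappa_1^{-1/2}$. Then $\rho=t^2\kappa_1<1$ and $\theta\ge t\kappa_1>1$, so Theorem 2 applies.

(iii) The number $c_0\kappa$ is the top eigenvalue of $Q\mapsto MQM+TQT$. The number $c_0\kappa_1$ is its largest Rayleigh quotient over $Q=vv^T$. So $\kappa_1\le\kappa$. If they are equal, some unit $v$ satisfies
$$Mvv^TM+Tvv^TT=c_0\kappa\,vv^T,$$
which forces $Mv$ and $Tv$ to be multiples of $v$. If $M$ and $T$ commute, diagonalize them together. Then $c_0\kappa=\max_{s,t}(M_{ss}M_{tt}+T_{ss}T_{tt})$, and by Cauchy–Schwarz the maximum is attained with $s=t$. ∎

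### C.4. Proof of Theorem 1(ii)

Choose $(A,B)$ with $\rho<1<\theta$, and let $c$ be as in Theorem 2. Put $m=\lfloor D/4\rfloor$ and $\Lambda=p^{\varepsilon/4}$. Let $\chi$ be the Bernstein polynomial of degree $m$ on $[-\Lambda,\Lambda]$ for the indicator of $(-\infty,c/2]$.

On this interval $0\le\chi\le1$. By Hoeffding's inequality, $\chi$ is within $e^{-c'p^{\varepsilon/2}}$ of the indicator on $[-\Lambda,\Lambda]\setminus(0,c)$. For $|x|>\Lambda$ we have $|\chi(x)|\le(|x|/\Lambda)^m$.

Given the labels, (20), (21) and Lemma 4 show that $\|H\|\prec1$. Its conditional mean is therefore at most $p^{\varepsilon/8}$ for large $p$. The gradient of $\|H\|$ with respect to the $\omega_i$ has norm at most
$$C\|X\|\big(p^{-1}+p^{-3/2}\max_{i\ne j}|x_i^Tx_j|\big),$$
which is $O(\sqrt{m/p})$ in $L^{2m}$. The Gaussian inequality $\|f-\mathbb Ef\|_q\le C\sqrt q\,\|\nabla f\|_q$ gives $\mathbb E\|H\|^{2m}\le(\Lambda/2)^{2m}$. Hence the event $\|H\|>\Lambda$ is negligible in the moments below. So is the exceptional event of Theorem 2.

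Define $f_{ij}(X)=n\operatorname{tr}(\chi(H)_{ij})$. It is a rotation-invariant polynomial of degree at most $4m\le D$. By Theorem 2, w.o.p. $\operatorname{tr}\chi(H)\le2\ell r+1$ and
$$\sum_{i,j}f_{ij}\,y_i^Ty_j=n\operatorname{tr}\big(\chi(H)(I\otimes Y^TY)\big)\ge\frac{cn^2}2,\qquad\sum_{i,j}f_{ij}^2\le\ell n^2\operatorname{tr}\chi(H)^2\le Cn^2.$$
The diagonal terms contribute $O(n)$ to the first sum. By exchangeability, $\mathbb E[f_{12}\,y_1^Ty_2]\ge c/3$ and $\mathbb Ef_{12}^2\le C$ for large $p$. ∎
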